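# The Price of Bias in Composite Incremental Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider minimizing $f(\frac1n\sum_i g_i(x))+r(x)$ with the composite SAGA method (C-SAGA) of Zhang and Xiao. Its search direction is biased, and we determine what this bias costs at every batch size $s\le n/4$. For convex problems with condition number $\kappa=L/\mu\gtrsim\log n$, reducing the optimality gap by a constant factor takes
$$\Theta\Big(n+\kappa\Big(s+\frac ns+\sqrt{\frac\rho L}\,\frac n{\sqrt s}\Big)\Big)$$
samples with the best constant step size. Here $\rho\in[0,L]$ measures how nonconvex the problem can become when the inner average is shifted by a constant. For $\rho=0$, this improves the known bound from $n+\kappa n^{2/3}$ to $n+\kappa\sqrt n$ without changing the algorithm. For $\rho=L$, the term $\kappa n^{2/3}$ is necessary even for a quadratic objective in one variable, and even with adaptive batch sizes and refresh rules. We also find the exact complexity of reaching a stationary point. With one sample per iteration, C-SAGA is no faster in the worst case than full gradient descent, unlike ordinary SAGA.

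## 1. Introduction

We study the problem
$$\underset{x\in\mathbf R^d}{\text{minimize}}\quad \Phi(x)=F(x)+r(x),\qquad F(x)=f(g(x)),\qquad g(x)=\frac1n\sum_{i=1}^n g_i(x), \tag{1}$$
where $f:\mathbf R^p\to\mathbf R$ and $g_i:\mathbf R^d\to\mathbf R^p$ are smooth and $r$ is convex. Policy evaluation and mean-variance portfolio selection are standard examples.

C-SAGA (Zhang & Xiao, 2019a) keeps a table of past evaluations and uses $s$ new samples to form unbiased estimates $y$ of $g(x)$ and $z$ of $g'(x)$. It then moves along $-z^Tf'(y)$, although $z^Tf'(y)$ is biased for $F'(x)$. The original analysis bounds this bias by the root mean squared error. It obtains the factor $n^{2/3}$ with $s=n^{2/3}$ and the factor $n$ with $s=1$. Convexity improves neither factor, and a remark in Appendix I of that paper identifies the bias as the obstacle to a better estimate.

This leaves a basic question: *does the bias slow the method down, or does it only weaken the analysis?*

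The answer depends on the shifted objectives $x\mapsto f(g(x)+e)$. On average, C-SAGA nearly follows the gradient of a mixture of these functions, with $e$ distributed as the estimation error. This mixture is uniformly close to $F$. If it is convex, closeness in value is enough for progress. Otherwise it can have shallow local minima, which hold the iterate until the table has been refreshed. Two problems with the same objective can therefore have different complexities.

### 1.1. Related Work

We omit logarithms of the accuracy from linear rates. Lian et al. (2017) and Huo et al. (2018) analyzed composite versions of SVRG and obtained $O(n+\kappa^3)$. Zhang & Xiao (2019a), building on SAGA (Defazio et al., 2014), improved this to $O(n+\kappa n^{2/3})$. To our knowledge, this is the best bound for unaccelerated methods that insert an SVRG or SAGA estimate into $f'$, and no lower bound reflecting their bias was known.

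Other designs do better. With recursive estimators, CIVR (Zhang & Xiao, 2019b) needs $O(n+\kappa\sqrt n)$ samples, and $O(n+\sqrt n\,\epsilon^{-1})$ in the nonconvex case. The latter order is optimal even without composition (Peng et al., 2026). Xu & Xu (2019) accelerate composite SVRG with momentum.

Without composition, small batches suffice. SAGA attains $O(n+n^{2/3}\epsilon^{-1})$ on smooth nonconvex sums with $O(1)$ samples per iteration (Reddi et al., 2016). Single-sample SVRG attains $O(n+\kappa\sqrt n)$ on strongly convex sums of nonconvex functions (Allen-Zhu, 2018). Shyam & Bullins (2026) prove lower bounds for general oracles with bounded bias. In our setting the algorithm generates the bias itself, and the bias vanishes whenever the table is current.

Our upper bound draws on three earlier ideas. Hu et al. (2020) control plug-in bias through function values. Devolder et al. (2014) study gradients that satisfy the convexity inequality up to an error. Allen-Zhu (2018) uses convexity to absorb the distance to the reference point. Section 3.2 uses multilevel debiasing (Rhee & Glynn, 2015), which Blanchet et al. (2017) applied to compositions.

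### 1.2. Contributions and Outline

The table gives the sample complexity of C-SAGA with the best constant step size. In the convex rows, the task is to reduce the gap by a constant factor. In the last row, it is to find an $\epsilon$-stationary point from initial gap $\Delta$.

| Problem class | Complexity at batch size $s$ | Best $s$ |
|---|---|---|
| Convex, all shifts convex | $\Theta(n+\kappa(s+n/s))$ | $\sqrt n$ |
| Convex, shifts $\rho$-weakly convex | $\Theta(n+\kappa(s+n/s+n\sqrt{\rho/(Ls)}))$ | $\sqrt n+(\rho/L)^{1/3}n^{2/3}$ |
| Convex, no condition on shifts | $\Theta(n+\kappa(s+n/\sqrt s))$ | $n^{2/3}$ |
| Nonconvex | $\Theta(n+(s+n/\sqrt s)L\Delta/\epsilon)$ | $n^{2/3}$ |

The lower bounds and the first two upper bounds are new. The last two upper bounds follow by running the original argument with a general $s$.

Section 2 defines the methods. Section 3 gives the upper bounds, Section 4 gives two lower-bound constructions, and Section 5 combines them. All proofs are in the appendices.

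## 2. C-SAGA and Other Table Methods

Let $\mathbf{prox}_r^\eta(x)=\arg\min_u\{r(u)+\frac1{2\eta}\|u-x\|^2\}$, and define the gradient mapping
$$\mathcal G(x)=\tfrac1\eta\big(x-\mathbf{prox}_r^\eta(x-\eta F'(x))\big).$$

**Algorithm 1 (C-SAGA).** Given $x^0$, $s$, $\eta$ and $T$, set $\alpha_j^0=x^0$ for all $j$. For $t=0,\dots,T-1$:

1. Draw $j_1,\dots,j_s$ independently and uniformly from $\{1,\dots,n\}$.
2. Form
$$y_t=\frac1n\sum_{j=1}^n g_j(\alpha_j^t)+\frac1s\sum_{k=1}^s\big(g_{j_k}(x^t)-g_{j_k}(\alpha_{j_k}^t)\big),$$
and form $z_t$ in the same way from the Jacobians $g_j'$.
3. Set $v_t=z_t^Tf'(y_t)$ and $x^{t+1}=\mathbf{prox}_r^\eta(x^t-\eta v_t)$.
4. Set $\alpha_j^{t+1}=x^t$ if $j$ was drawn, and $\alpha_j^{t+1}=\alpha_j^t$ otherwise.

Output $x^{t_*}$, with $t_*$ uniform on $\{1,\dots,T\}$.

The table averages are maintained incrementally, with a repeated index written once. The cost is $n+sT$ samples.

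One of our lower bounds covers a larger family, similar to the memorization algorithms of Hofmann et al. (2015). A **table method** follows Algorithm 1 with three additional freedoms:

- It may choose $s_t$, $\eta_t$ and its stopping time from the past.
- It may compute $z_t$ from a second batch of at least $s_t$ uniform draws.
- In step 4, it may overwrite any set $R_t$ of reference points with any iterates computed so far.

We charge it only $n+\sum_t\max\{s_t,|R_t|\}$. Composite SVRG with the last iterate as snapshot is the case in which $R_t$ is empty or is the whole table.

We write $\mathbf E_t$ for expectation given the history before the draws of iteration $t$, and put
$$D_t=\frac1n\sum_{j=1}^n\|x^t-\alpha_j^t\|^2,\qquad \delta_t=x^{t+1}-x^t,\qquad q=1-\Big(1-\frac1n\Big)^s.$$
In C-SAGA, each entry is refreshed with probability $q$, and $s/(2n)\le q\le s/n$ for $s\le n$.

## 3. Convergence Analysis: Upper Bounds

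Matrix norms are operator norms. Our smoothness assumption is that of Zhang & Xiao (2019a).

**Assumption 1.** *Each $g_i$ is $\ell_g$-Lipschitz and has an $L_g$-Lipschitz Jacobian. The function $f$ is $\ell_f$-Lipschitz and has an $L_f$-Lipschitz gradient. The function $r$ is closed and convex, and $\Delta=\Phi(x^0)-\Phi^*$ is finite, where $\Phi^*=\inf\Phi$.*

Let $B=\ell_g^2L_f$, and let $L\ge B+\ell_fL_g$. Then $F$ and all its shifts $f(g(\cdot)+e)$ have $L$-Lipschitz gradients.

**Assumption 2.** *The function $F$ is convex, and $\Phi(x)-\Phi^*\ge\frac\mu2\|x-x^*\|^2$ for all $x$, where $x^*$ minimizes $\Phi$. For every $e\in\mathbf R^p$, the function $f(g(x)+e)+\frac\rho2\|x\|^2$ is convex.*

We write $\kappa=L/\mu$. The last condition always holds with $\rho=L$, which gives the optimally strongly convex class of Zhang & Xiao (2019a). It holds with $\rho=0$ in the following cases:

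- $f$ is convex and $g$ is affine, as in policy evaluation.
- $f$ is convex and coordinatewise nondecreasing, and $g$ has convex coordinates.
- The problem is mean-variance optimization with linear rewards. Here $f(a,b)=-a+\lambda(b-a^2)$ is not convex, but a shift adds only an affine function to $F$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $1\le s\le n/4$. Let*
$$\beta=\frac Bs+\sqrt{\frac{\rho B}s},\qquad \eta\le\frac1{200}\min\Big\{\frac1L,\ \frac{s}{\sqrt n\,L},\ \frac{s}{n\beta}\Big\},\qquad \sigma=\min\Big\{\frac s{4n},\ \eta\mu\Big\}.$$
*Then C-SAGA satisfies*
$$\sum_{t\ge0}\mathbf E[\Phi(x^t)-\Phi^*]\le\frac{12\Delta}\sigma,\qquad \mathbf E[\Phi(x^t)-\Phi^*]\le\frac{6n}s\Big(1-\frac\sigma8\Big)^t\Delta. \tag{2}$$
*With the largest such $\eta$, it attains $\mathbf E[\Phi(x^{t_*})-\Phi^*]\le\Delta/8$ using $O(n+\kappa(s+\sqrt n)+n\beta/\mu)$ samples.*

The term $n\beta/\mu$ is the price of the bias. It vanishes for ordinary SAGA, where $B=0$. For $\rho=0$ and $s\asymp\sqrt n$, C-SAGA matches the rate of CIVR.

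For the nonconvex case, we record what the original argument gives at a general batch size.

**Proposition 1.** *Suppose Assumption 1 holds, $1\le s\le n/4$, and $\eta\le\frac1{100L}\min\{1,s^{3/2}/n\}$. Then C-SAGA satisfies $\mathbf E\|\mathcal G(x^{t_*})\|^2\le5\Delta/(\eta T)$.*

### 3.1. Outline of Analysis

The first lemma is the known mean squared error bound.

**Lemma 1.** *Under Assumption 1, $\mathbf E_t\|v_t-F'(x^t)\|^2\le9L^2D_t/s$.*

This permits a bias of order $s^{-1/2}$. The main step is to show that, for small $\rho$, the bias changes the convexity inequality by only order $s^{-1}$.

**Lemma 2.** *Under Assumptions 1 and 2, with $\beta$ as in Theorem 1, every $u$ satisfies*
$$\langle\mathbf E_tv_t,\,u-x^t\rangle\le F(u)-F(x^t)+\beta\big(2D_t+\|u-x^t\|^2\big). \tag{3}$$

The next two lemmas allow any random direction $v_t$ in step 3 of Algorithm 1. It may depend on the draws used in step 4.

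**Lemma 3.** *Suppose Assumption 1 holds, $\eta\le1/(4L)$ and $s\le n/4$. For every $u\in\operatorname{dom}r$,*
$$\begin{aligned}2\eta\Phi(x^{t+1})+\|x^{t+1}-u\|^2+\tfrac12\|\delta_t\|^2\le{}&2\eta\big[F(x^t)+\langle v_t,u-x^t\rangle+r(u)\big]\\&+\|x^t-u\|^2+4\eta^2\|v_t-F'(x^t)\|^2.\end{aligned} \tag{4}$$
*Moreover, with $D_t^\circ=\frac1n\sum_j\|x^{t+1}-\alpha_j^t\|^2$,*
$$\mathbf E_tD_{t+1}\le\mathbf E_tD_t^\circ-\tfrac q2D_t+\tfrac12\mathbf E_t\|\delta_t\|^2. \tag{5}$$

We apply (4) at points between $x^*$ and the reference points. This keeps the last term of (3) small.

**Lemma 4.** *Suppose Assumptions 1 and 2 hold and $s\le n/4$. Let the directions satisfy (3) for some $\beta\ge0$, and let $\mathbf E_t\|v_t-F'(x^t)\|^2\le VD_t$. If*
$$\eta\le\frac1{4L}\qquad\text{and}\qquad\max\{\eta\beta,\ \eta^2V\}\le\frac s{192n},$$
*then (2) holds.*

Theorem 1 follows from Lemmas 1, 2 and 4, with $V=9L^2/s$ and $T=\lceil96/\sigma\rceil$.

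### 3.2. Removing the Bias

Multilevel debiasing removes the dependence on $\rho$ while keeping the same table. Let $m=\lceil\log_2n\rceil$. For $0\le k<m$, let $v^{[k]}$ be a C-SAGA direction with batch size $2^k$, and let $v^{[m]}=F'(x^t)$. For each $k\in\{1,\dots,m\}$, with probability $2^{-k}$ use
$$v_t=v^{[0]}+2^k\big(v^{[k]}-v^{[k-1]}\big).$$
With the remaining probability, use $v_t=v^{[0]}$. Refresh the table with $m$ separate draws.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold and $n\ge20$. With $\eta=1/(200\sqrt nL)$, this method attains $\mathbf E[\Phi(x^{t_*})-\Phi^*]\le\Delta/8$ using $O(n+\kappa\sqrt n\log n)$ samples in expectation, for every $\rho$.*

## 4. Lower Bounds

The two parts of $\beta$ correspond to different failures. The part $\sqrt{\rho B/s}$ limits the speed of the iterates, and the part $B/s$ causes divergence.

### 4.1. A Speed Limit for Table Methods

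Call the step sizes *admissible* if
$$\eta_t\le\frac2L\min\Big\{1,\frac{s_t}{\log n}\Big\}.$$
For batches of at least $\log n$ samples, this is the usual restriction $\eta_t\le2/L$.

**Theorem 2.** *There are absolute constants $c,C_0>0$ with the following property. Let $n\ge2$, $\Delta>0$ and $0<C_0\mu\le\rho\le L$. Put $w=L/\rho$ and $s^*=n^{2/3}w^{-1/3}$. There is an instance satisfying Assumptions 1 and 2, with $d=1$, $x^0=0$, $x^*>0$ and*
$$\Phi(x)=\frac\mu2(x-x^*)^2,$$
*for which the following holds.*

*Consider any table method with admissible step sizes and batch sizes at most $s\le\infty$. Suppose $\bar s=\min\{s,s^*\}$ is at least $w$, and the cost of the method is always at most*
$$c\,\frac{\kappa n}{\sqrt{w\bar s}}.$$
*Then, with probability at least $3/4$, all its iterates satisfy $x^t\le x^*/2$.*

*The same conclusion holds if $r$ is replaced by $0$. In that case $F(0)-\inf F=\Delta$, and $|F'(x)|^2\ge\mu\Delta/2$ for all $x\le x^*/2$.*

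For $\rho=L$, the bound is $c\kappa\max\{n/\sqrt s,\ n^{2/3}\}$. In particular, no such method has complexity $O(n+\kappa^a)$ with $a<3$.

We describe the instance in units in which $\rho=L_0$ and $L=L_0w$, where $L_0\ge100$ is an absolute constant. Taking $C_0=100L_0$ gives $\mu\le1/100$. Let $x^*=1/\mu$, and define $H$ by
$$H'(x)=\max\{-1,\min\{1,\mu x-1\}\},\qquad H(x^*)=0.$$
Fix a smooth compactly supported $\chi$ with $\chi(a)=a$ on $[-4,4]$. Fix a smooth $h:\mathbf R\to[0,1]$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Let $\xi_i$ be the $i$th column of the centering matrix $P=I-\frac1n\mathbf1\mathbf1^T$. Set
$$\begin{aligned}g_i(x)&=\big(H(x),\ \sin x,\ \sqrt w\,x\,\xi_i\big)\in\mathbf R\times\mathbf R\times\mathbf R^n,\\ f(y)&=y^{(1)}+6\,\chi(y^{(2)})\,h(\|y^{(3)}\|),\\ r(x)&=\tfrac\mu2\operatorname{dist}(x,[0,2x^*])^2.\end{aligned} \tag{6}$$

Since $\sum_i\xi_i=0$, we have $F=H$ and $\Phi=\frac\mu2(x-x^*)^2$. The sine is absent from the objective. It appears in the search direction when the estimate of the third block is inaccurate.

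Call $I_k=[2\pi k-1,2\pi k+1]$, for $k\ge1$, the $k$th *gate*, and let $\tau=4\sqrt{\bar s/w}$. An entry is *stale* if $\alpha_j^t\le x^t-\tau$. Iteration $t$ is *blocked* if $x^t$ lies in a gate, $s_t\le\bar s$, and all but at most $10^{-5}n$ entries are stale. This is determined before the draws of that iteration.

**Lemma 5.** *If $\bar s\le10^{-5}n$, every blocked iteration satisfies $\mathbf E_t e^{-\lambda v_t}\le1$ for $0\le\lambda\le s_t/25$.*

Crossing a gate therefore requires an unlikely fluctuation, many large batches, or many reference points nearby. Counting these three possibilities proves Theorem 2.

### 4.2. Divergence with a Convex Outer Function

**Theorem 3.** *Let $n\ge2$, $1\le s\le n$ and $L,\Delta>0$, and put $\mu_s=L/(10^4s)$. There is an instance with $d=p=1$, $r=0$, linear $g_i$ and a strongly convex piecewise quadratic $f$, such that:*

- *$\ell_g^2L_f\le L$;*
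- *$F$ is $\mu_s$-strongly convex, with minimum $F(0)=0$;*
- *$F(x^0)=\frac32\mu_s|x^0|^2=\Delta$.*

*For every $\eta\ge10^4s^2/(nL)$, C-SAGA on this instance satisfies*
$$\mathbf Ex^t\ge\Big(\frac23(1+3\eta\mu_s)^t-\frac53\Big)|x^0|.$$

Thus the step size $O(1/(nL))$ prescribed by Zhang & Xiao (2019a) for $s=1$ has the largest possible order.

**Remark 1.** This $f$ is not globally Lipschitz. For fixed $\eta$ and $T$, however, the iterates and estimates take finitely many values. We may extend $f$ affinely outside a large interval without changing the run. Since $L_g=0$, this does not affect $L$. If we also let $r$ be the indicator of a large interval, and leave $f$ unchanged on its image under $g$, Assumptions 1 and 2 hold with $\rho=0$. The same modification applies to the quadratic examples in Appendix I.

## 5. The Exact Sample Complexity of C-SAGA

Fix $n$ and $s$. Let $N_{\rm gap}$ be the least cost $n+sT$ for which some constant step size guarantees
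$$\mathbf E[\Phi(x^{t_*})-\Phi^*]\le\tfrac18\big(\Phi(x^0)-\Phi^*\big)$$
on all instances satisfying Assumptions 1 and 2 with parameters $L,\mu,\rho$. Define $N_{\rm stat}$ in the same way for the guarantee $\mathbf E\|\mathcal G(x^{t_*})\|^2\le\epsilon$, over all instances satisfying Assumption 1 with parameter $L$ and initial gap at most $\Delta$.

**Theorem 4.** *Let $1\le s\le n/4$ and $0\le\rho\le L$. The following hold with absolute constants.*

1. *If $\kappa\ge10^5\log n$, then*
$$N_{\rm gap}=\Theta\Big(n+\kappa\Big(s+\frac ns+\sqrt{\frac\rho L}\,\frac n{\sqrt s}\Big)\Big).$$
2. *If $L\Delta/\epsilon\ge3\cdot10^5\log n$, then*
$$N_{\rm stat}=\Theta\Big(n+\Big(s+\frac n{\sqrt s}\Big)\frac{L\Delta}\epsilon\Big).$$
*This lower bound already holds for $d=1$, $r=0$ and convex $F$.*

Minimizing the first bound over $s$ gives
$$\Theta\big(n+\kappa\sqrt n+\kappa(\rho/L)^{1/3}n^{2/3}\big).$$

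Part 1 concerns one constant-factor reduction. Restarting reaches gap $\epsilon$ at $O(\log(\Delta/\epsilon))$ times this cost, but we do not prove that this logarithm is necessary. The instance (6) has $p=n+2$, so the exact complexity for fixed $p$ remains open. Our lower bounds do not apply to recursive estimators or momentum.

# Appendices

In one-step calculations we omit $t$ and write $x^+$ for $x^{t+1}$.

## A. Proof of Lemma 1

Both $y-g(x)$ and $z-g'(x)$ are averages of $s$ independent centered terms. Hence, for fixed vectors $a$ and $b$,
$$\begin{gathered}\mathbf E_t\|y-g(x)\|^2\le\frac{\ell_g^2D}s,\qquad \mathbf E_t\|(z-g'(x))^Ta\|^2\le\frac{L_g^2D\|a\|^2}s,\\ \mathbf E_t\|(z-g'(x))b\|^2\le\frac{4\ell_g^2\|b\|^2}s.\end{gathered} \tag{7}$$
Write
$$v-F'(x)=z^T\big(f'(y)-f'(g(x))\big)+(z-g'(x))^Tf'(g(x)).$$
Since $\|z\|\le3\ell_g$, Minkowski's inequality bounds the root mean square of this vector by $(3B+\ell_fL_g)\sqrt{D/s}\le3L\sqrt{D/s}$. ∎

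## B. Proof of Lemma 2

If $B=0$, then $v$ is unbiased and (3) is the convexity of $F$. Assume $B>0$.

Keep the law of $e=y-g(x)$ fixed, and define $\tilde F(u)=\mathbf E_tf(g(u)+e)$. Then $\tilde F+\frac\rho2\|\cdot\|^2$ is convex. Since $\mathbf E_te=0$, smoothness of $f$ and (7) give
$$|\tilde F(u)-F(u)|\le\frac{BD}{2s}\qquad\text{for all }u.$$
For $\lambda\in(0,1]$, weak convexity of $\tilde F$ and convexity of $F$ now imply
$$\begin{aligned}\lambda\langle\tilde F'(x),u-x\rangle&\le\tilde F(x+\lambda(u-x))-\tilde F(x)+\frac{\rho\lambda^2}2\|u-x\|^2\\&\le\lambda\big(F(u)-F(x)\big)+\frac{BD}s+\frac{\rho\lambda^2}2\|u-x\|^2.\end{aligned}$$
Take $\lambda=B/(s\beta)$, so that $\rho\lambda\le\sqrt{\rho B/s}$. Dividing by $\lambda$ gives
$$\langle\tilde F'(x),u-x\rangle\le F(u)-F(x)+\beta D+\sqrt{\rho B/s}\,\|u-x\|^2. \tag{8}$$

It remains to account for the correlation between $y$ and $z$. We have $\tilde F'(x)=g'(x)^T\mathbf E_tf'(y)$ and $\mathbf E_tz=g'(x)$. By Cauchy–Schwarz and (7),
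$$\begin{aligned}\langle\mathbf E_tv-\tilde F'(x),u-x\rangle&=\mathbf E_t\big\langle f'(y)-f'(g(x)),\ (z-g'(x))(u-x)\big\rangle\\&\le\frac{2B}s\sqrt D\,\|u-x\|\le\frac Bs\big(D+\|u-x\|^2\big).\end{aligned}$$
Adding this to (8) proves (3). ∎

## C. Proof of Lemma 3

Optimality of the proximal step and smoothness of $F$ give
$$\begin{aligned}r(x^+)+\langle v,x^+-u\rangle&\le r(u)+\frac1{2\eta}\big(\|x-u\|^2-\|x^+-u\|^2-\|\delta\|^2\big),\\ F(x^+)&\le F(x)+\langle F'(x),\delta\rangle+\frac L2\|\delta\|^2.\end{aligned}$$
Add these inequalities and multiply by $2\eta$. Then (4) follows from $\eta L\le1/4$ and
$$2\eta\langle F'(x)-v,\delta\rangle\le4\eta^2\|v-F'(x)\|^2+\tfrac14\|\delta\|^2.$$

Let $R$ be the set of refreshed indices. Since $\|x^+-\alpha_j\|^2\ge\frac12\|x-\alpha_j\|^2-\|\delta\|^2$,
$$D^+=D^\circ+\frac1n\sum_{j\in R}\big(\|\delta\|^2-\|x^+-\alpha_j\|^2\big)\le D^\circ-\frac1{2n}\sum_{j\in R}\|x-\alpha_j\|^2+\frac{2s}n\|\delta\|^2.$$
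Taking expectations and using $s\le n/4$ proves (5). ∎

## D. Proof of Lemma 4

Translate so that $x^*=0$ and $\Phi^*=0$. Put
$$\theta=\min\Big\{\frac12,\frac{\eta\mu}q\Big\},\qquad u_j=(1-\theta)\alpha_j,\qquad\bar\Phi=\frac1n\sum_j\Phi(\alpha_j).$$
Then $\sigma\le\theta q\le\eta\mu$. Convexity and quadratic growth give
$$\frac1n\sum_j\Phi(u_j)\le(1-\theta)\bar\Phi,\qquad\frac1n\sum_j\|u_j-x\|^2\le2D+\frac{4\theta^2}\mu\bar\Phi.$$
Expanding the squares also gives
$$\frac1n\sum_j\big(\|x^+-u_j\|^2-\|x-u_j\|^2\big)=(1-\theta)(D^\circ-D)+\theta\big(\|x^+\|^2-\|x\|^2\big).$$

Apply (4) with $u=u_j$, take expectations, use (3), and average over $j$. Since $\eta\beta$ and $\eta^2V$ are at most $q/96$, the error terms sum to at most
$$2\eta\beta\Big(4D+\frac{4\theta^2}\mu\bar\Phi\Big)+4\eta^2VD\le\frac q8D+\eta\theta\bar\Phi.$$
Using (5) and $1-\theta\ge1/2$, we obtain
$$\begin{aligned}&\mathbf E_t\big[2\eta\Phi(x^+)+(1-\theta)D^++\theta\|x^+\|^2\big]\\&\qquad\le2\eta\Big(1-\frac\theta2\Big)\bar\Phi+\Big(1-\frac q4\Big)(1-\theta)D+\theta\|x\|^2.\end{aligned} \tag{9}$$

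Define
$$W=2\eta\Phi(x)+(1-\theta)D+\theta\|x\|^2+\frac{2\eta}q\Big(1-\frac\theta4\Big)\bar\Phi.$$
The table update gives $\mathbf E_t\bar\Phi^+=(1-q)\bar\Phi+q\Phi(x)$. Together with (9), this yields
$$\mathbf E_tW^+\le W-\frac{\eta\theta}2\big(\Phi(x)+\bar\Phi\big)-\frac q4(1-\theta)D. \tag{10}$$
Initially $D_0=0$ and $\bar\Phi_0=\Delta$, so
$$W_0\le\frac{4\eta\Delta}q+\frac{2\theta\Delta}\mu\le\frac{6\eta\Delta}q.$$
Summing (10) proves the first bound in (2).

For the second bound, quadratic growth gives
$$\frac{\eta\theta}2\Phi(x)\ge\frac\theta8\cdot2\eta\Phi(x)+\frac{\eta\mu}8\cdot\theta\|x\|^2.$$
Comparing (10) with $W$ term by term shows that $\mathbf E_tW^+\le(1-\theta q/8)W$. The claim follows from $2\eta\Phi(x)\le W$ and $3/q\le6n/s$. ∎

## E. Proofs of Proposition 1 and Corollary 1

**Proposition 1.** We have $D^\circ\le(1+q/4)D+(1+4/q)\|\delta\|^2$. Thus (5) gives
$$\mathbf ED_{t+1}\le(1-q/4)\mathbf ED_t+\frac6q\mathbf E\|\delta_t\|^2.$$
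Let $S=\sum_{t<T}\mathbf E\|\delta_t\|^2$. Since $D_0=0$, we get $\sum_{t<T}\mathbf ED_t\le24S/q^2$. By Lemma 1,
$$\eta^2\sum_{t<T}\mathbf E\|v_t-F'(x^t)\|^2\le\frac{864\,\eta^2L^2n^2}{s^3}S\le\frac S8.$$
Summing (4) with $u=x^t$ now gives $S\le2\eta\Delta$.

The vector $\zeta_t=F'(x^{t+1})-v_t-\delta_t/\eta$ lies in $F'(x^{t+1})+\partial r(x^{t+1})$. Nonexpansiveness of the proximal map therefore gives
$$\|\mathcal G(x^{t+1})\|\le\|\zeta_t\|\le\|v_t-F'(x^t)\|+1.01\|\delta_t\|/\eta.$$
Hence $\sum_{t=1}^T\mathbf E\|\mathcal G(x^t)\|^2\le2.5S/\eta^2\le5\Delta/\eta$. ∎

**Corollary 1.** The expectation of the direction telescopes to $F'(x^t)$, so (3) holds with $\beta=0$. By Lemma 1,
$$\mathbf E_t\|v^{[k]}-v^{[k-1]}\|^2\le54\cdot2^{-k}L^2D_t.$$
It follows that
$$\mathbf E_t\|v_t-F'(x^t)\|^2\le(18+108m)L^2D_t\le126mL^2D_t.$$
Lemma 4 applies with $s=m$ and $V=126mL^2$. Thus $O(n/m+\kappa\sqrt n)$ iterations suffice. Level $k$ costs $O(2^k)$ samples and has probability $2^{-k}$, so an iteration costs $O(m)$ samples in expectation. ∎

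## F. Proof of Lemma 5

Write $b=s_t$. The third block of each $g_i$ is linear, so $z^{(3)}=0$ exactly. Also $|z^{(1)}|$, $|z^{(2)}|$ and $|y^{(2)}|$ are at most $3$. At every iteration, therefore,
$$v=z^{(1)}+6h(\|y^{(3)}\|)z^{(2)},\qquad |v|\le21. \tag{11}$$

**The sine is active with high probability.** Let $m_j$ be the number of times $j$ is drawn. Since $\sum_j\xi_j=0$,
$$y^{(3)}=\sqrt w\,Pa,\qquad a_j=\Big(\frac{m_j}b-\frac1n\Big)(x-\alpha_j).$$
Call a draw *bad* if its entry is not stale or it repeats an earlier draw. Given the earlier draws, this has probability at most $2\cdot10^{-5}$. A union bound over subsets of draws shows that at least $b/2$ draws are bad with probability at most
$$2^b(2\cdot10^{-5})^{b/2}\le100^{-b}.$$

Otherwise, at least $b/2$ distinct stale entries are drawn. Each has $a_j\ge\tau/(2b)$. There are also at least $b$ stale entries that are not drawn, and these have $a_j\le0$. Form disjoint pairs with one entry of each kind. Centering preserves differences, so each pair contributes at least $\frac12(\tau/(2b))^2$ to $\|Pa\|^2$. Consequently,
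$$\|y^{(3)}\|^2\ge\frac{w\tau^2}{16b}=\frac{\bar s}b\ge1.$$
Thus $v$ equals $v^\circ=z^{(1)}+6z^{(2)}$, except with probability at most $100^{-b}$.

**The exponential moment.** In a gate, $\cos x\ge1/2$, so
$$\mathbf E_tv^\circ=H'(x)+6\cos x\ge2.$$
The variable $v^\circ$ is an average of at least $b$ independent variables, each with range of length at most $14$. For $\lambda=b/25$, Hoeffding's lemma gives
$$\mathbf E_te^{-\lambda v^\circ}\le\exp\Big(-2\lambda+\frac{14^2\lambda^2}{8b}\Big)\le e^{-\lambda}.$$
Using (11) on the exceptional event,
$$\mathbf E_te^{-\lambda v}\le e^{-b/25}+\Big(\frac{e^{21/25}}{100}\Big)^b\le0.961+0.024<1.$$
Convexity in $\lambda$ extends the bound to $[0,b/25]$. ∎

## G. Proof of Theorem 2

**Parameters.** In (6), the constants $\ell_f$ and $L_f$ are absolute, $\ell_g^2\le3w$, and $L_g\le\sqrt2$. A shifted objective has the form
$$H(x)+e^{(1)}+6\chi(\sin x+e^{(2)})\,h(\|e^{(3)}\|),$$
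so it is weakly convex with an absolute constant. Hence Assumptions 1 and 2 hold with $\rho=L_0$ and $L=L_0w$ for a sufficiently large absolute $L_0$.

For $a,b>0$, replace $g_i(x)$, $f$ and $r(x)$ by $g_i(x/a)$, $bf$ and $br(x/a)$. This multiplies $L,\rho,\mu$ by $b/a^2$ and $\Delta$ by $b$. If step sizes are multiplied by $a^2/b$, the iterates are multiplied by $a$. It therefore suffices to treat the normalized instance. The claims about $F$ follow from $F=H$.

**Crossings.** Let $N$ bound the cost. The method makes at most $N$ iterations and at most $N$ table writes, including the initial writes.

For either choice of $r$, we have $\mathbf{prox}_r^\eta(u)\le\max\{u,0\}$. Admissibility and (11) give
$$x^{t+1}\le\max\{x^t-\eta_tv_t,\ 0\},\qquad\eta_t|v_t|\le\frac1{2w}\le\frac12. \tag{12}$$

Say that gate $k$ is *crossed* if some iterate exceeds $2\pi k+1$, and let $t_k$ be the first such time. Let $t_k'$ be the smallest index such that $x^t\ge2\pi k-1$ for all $t\in[t_k',t_k]$.

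By (12), $x^{t_k'}\le2\pi k-1/2$. The iterates lie in $I_k$ throughout the window $[t_k',t_k)$, and
$$-\sum_{t_k'\le t<t_k}\eta_tv_t\ge\frac32. \tag{13}$$
Windows of different gates are disjoint.

Let $K$ be the number of crossed gates. We claim that
$$\mathbf EK\le C\sqrt{\frac{\bar s}w}\,\frac Nn \tag{14}$$
for an absolute constant $C$. If $n<10^{15}$, this follows from $K\le N$ and $\bar s\ge w$. Otherwise $\bar s\le n^{2/3}\le10^{-5}n$, so Lemma 5 applies. Call an iteration *large* if $s_t>\bar s$. We divide the crossed gates into three types.

*Type 1: at some iteration in the window, more than $10^{-5}n$ entries are not stale.* No iterate has yet exceeded $2\pi k+1$, so these entries lie in
$$J_k=(2\pi k-1-\tau,\ 2\pi k+1].$$
Thus more than $10^{-5}n$ table writes have positions in $J_k$. Since $\tau\ge4$, a point belongs to at most $1+(2+\tau)/(2\pi)\le\tau$ of these intervals. There are therefore at most $10^5\tau N/n$ gates of this type.

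*Type 2: the window contains at least $w$ large iterations.* If $s\le s^*$, there are no such gates. Otherwise $\bar s=s^*$, and their number is at most
$$\frac N{ws^*}=\sqrt{\frac{s^*}w}\,\frac Nn.$$

*Type 3: all remaining gates.* Every iteration in the window is blocked or large. By (12), the large iterations contribute at most $1/2$ to (13). The blocked iterations must contribute at least $1$.

Fix a starting index $t'$. Admissibility gives $\eta_t\log n\le s_t/25$. By Lemma 5,
$$M_u=\exp\Big(-\log n\sum_{t'\le t<u,\ t\text{ blocked}}\eta_tv_t\Big),\qquad u\ge t',$$
is a nonnegative supermartingale starting at $1$. By the maximal inequality, it reaches $n$ with probability at most $1/n$. Each gate of type 3 causes this event for a different starting index. Their expected number is therefore at most $N/n$.

Adding the three counts proves (14).

**Conclusion.** If an iterate exceeds $x^*/2=1/(2\mu)$, then $K\ge1/(20\mu)$, because $\mu\le1/100$. For $N\le c\kappa n/\sqrt{w\bar s}$, inequality (14) gives
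$$\mathbf EK\le\frac{Cc\kappa}w=\frac{CcL_0}\mu.$$
Markov's inequality proves the theorem with $c=1/(80CL_0)$. ∎

## H. Proof of Theorem 3

By the scaling in Appendix G, we may take $L=4$ and $x^0=-1$. Let $\varepsilon=1/(50\sqrt s)$, so that $\mu_s=\varepsilon^2$. Choose $\xi_j\in\{-1,0,1\}$ with $\sum_j\xi_j=0$ and at most one zero. Set
$$g_j(x)=(\xi_j-\varepsilon)x,\qquad f(y)=y^2+\tfrac12y|y|.$$
Then $f'(y)=2y+|y|$, $g(x)=-\varepsilon x$, and $\ell_g^2L_f=3(1+\varepsilon)^2\le4$. The stated properties of $F$ follow. Since $z=-\varepsilon$ exactly,
$$\mathbf E_t[x^+-x]=\eta\varepsilon\big(\mathbf E_t|y|-2\varepsilon x\big). \tag{15}$$

**A lower bound on $\mathbf E_t|y|$.** Let $d_j=(\xi_j-\varepsilon)(x-\alpha_j)$, with average $\bar d$. Let $y'$ be an independent copy of $y$, formed from draws $j_k'$. The differences $d_{j_k}-d_{j_k'}$ are independent and symmetric.

Khinchin's inequality states that $\mathbf E|\sum_k\pm a_k|\ge(\frac12\sum_ka_k^2)^{1/2}$ for independent fair signs (Szarek, 1976). Applying it, then Cauchy–Schwarz and Jensen's inequality, gives
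$$\mathbf E_t|y|\ge\frac12\mathbf E_t|y-y'|\ge\frac1{2\sqrt{2s}}\mathbf E_t|d_{j_1}-d_{j_1'}|\ge\frac1{2\sqrt{2s}}\cdot\frac1n\sum_j|d_j-\bar d|.$$

Put $\omega_j=\xi_j(\xi_j-\varepsilon)\ge0$, so that $\sum_j\omega_j\ge2n/3$. Let $\tilde\alpha=\sum_j\omega_j\alpha_j/\sum_j\omega_j$. Then
$$\frac1n\sum_j|d_j-\bar d|\ge\Big|\frac1n\sum_j\xi_jd_j\Big|\ge\frac23|x-\tilde\alpha|.$$
It follows that $\mathbf E_t|y|\ge10\varepsilon|x-\tilde\alpha|$.

**Growth of the mean.** Define
$$\gamma=\eta\mu_s,\qquad U_t=\mathbf Ex^t+1,\qquad A_t=\mathbf E[x^t-\tilde\alpha^t].$$
The step size assumption gives $\gamma\ge s/n\ge q$. Equation (15) and the table update imply
$$U_{t+1}-U_t\ge\gamma(10A_t-2U_t+2),\qquad A_{t+1}=(1-q)A_t+U_{t+1}-U_t.$$

We show by induction that $0\le U_t/2\le A_t\le U_t$. Both quantities vanish at $t=0$. If the claim holds at $t$, then
$$U_{t+1}-U_t\ge\gamma(3U_t+2). \tag{16}$$
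Thus $U_{t+1}\ge0$ and $A_{t+1}\le U_{t+1}$. Moreover,
$$A_{t+1}-\tfrac12U_{t+1}\ge-qA_t+\tfrac12(U_{t+1}-U_t)\ge\big(\tfrac32\gamma-q\big)U_t\ge0.$$
This completes the induction. Iterating (16) gives $U_t\ge\frac23((1+3\gamma)^t-1)$, as required. ∎

## I. Proof of Theorem 4

The upper bounds follow from Theorem 1 and Proposition 1, using $B\le L$ and $\sqrt n\le s+n/s$.

We prove the lower bounds together. For part 2, set $\mu=3\epsilon/\Delta$ and $\rho=L$. In both parts, $\kappa\ge10^5\log n$. Suppose that $(\eta,T)$ meets the relevant guarantee, and write $N=n+sT$.

If $r=0$ and $F$ is $\mu$-strongly convex, then $|F'|^2\ge2\mu(F-\inf F)$. An expected output gap of at least $\Delta/4$ on such an instance contradicts either guarantee. We use this observation with Remark 1, keeping $r=0$ in part 2.

**The term $\kappa s$.** Take $g_i(x)=x$ and $f(y)=\frac a2y^2$. The direction is unbiased, so $\mathbf Ex^t=(1-\eta a)^tx^0$. Jensen's inequality gives
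$$\mathbf EF(x^t)\ge(1-\eta a)^{2t}\Delta.$$
Taking $a=L$ and then $a=\mu$ shows that
$$\eta\le\frac2L,\qquad T>\frac1{2\eta\mu}. \tag{17}$$
Hence $N\ge n+\kappa s/4$.

**The term $\kappa n/s$.** If $\kappa<10^5s$, this term is $O(n)$. Otherwise $\mu_s\ge10\mu$, and (17) gives $\eta\mu_sT>5$.

Suppose that $\eta\ge10^4s^2/(nL)$. For $t\ge T/2$, Theorem 3 and Bernoulli's inequality give
$$\mathbf Ex^t\ge(2\eta\mu_st-1)|x^0|\ge4|x^0|.$$
Thus $\mathbf EF(x^t)\ge5\Delta$ for at least half of the output indices, a contradiction. We conclude that
$$\eta<\frac{10^4s^2}{nL}\qquad\text{whenever }\kappa\ge10^5s. \tag{18}$$
Together with (17), this gives $N=\Omega(\kappa n/s)$.

**The term $Q=\kappa n\sqrt{\rho/(Ls)}$.** Assume $\rho>0$, and let $w$ and $s^*$ be as in Theorem 2. The previous bounds already give $N=\Omega(Q)$ in four cases:

- If $s<w$, then $Q\le\kappa n/s$.
- If $s>s^*$, then $Q\le\kappa s$.
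- If $\rho<C_0\mu$, then $Q\le n\sqrt{C_0\kappa/s}=O(n+\kappa n/s)$.
- If $2n<10^4\log^2n$, then $n$ is bounded and $Q=O(\kappa)$.

Outside these cases, the step size is admissible. For $s\ge\log n$, this follows from (17). For $s<\log n$, we have $\kappa\ge10^5s$, and (18) gives
$$\eta L<\frac{10^4s^2}n\le\frac{2s}{\log n}.$$

Theorem 2 therefore applies with $\bar s=s$. If $N\le cQ$, its instance satisfies
$$\mathbf E[\Phi(x^{t_*})-\Phi^*]\ge\frac3{16}\Delta>\frac\Delta8,$$
and its version with $r=0$ satisfies
$$\mathbf E|F'(x^{t_*})|^2\ge\frac38\mu\Delta>\frac{\mu\Delta}3.$$
These contradict the guarantees in parts 1 and 2, respectively. Hence $N>cQ$. ∎
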